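# LOWER BOUNDS ON THE TOTAL SIZE OF LINEAR AND SECOND-ORDER CONE SUBPROBLEMS FOR LINEAR PROGRAMS WITH AN ADDITIONAL MULTIPLICATIVE CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper concerns linear programs with $m$ inequalities and an upper bound on a product of two positive linear functions. Kuno, Konno and Yamamoto replace such a problem, up to a tolerance $\epsilon$, by about $\epsilon^{-1}\ln\rho$ convex subproblems, where $\rho$ is the range of their parameter. We ask how small the subproblems can be in total if they are chosen independently of the objective. They may use additional variables and linear, second-order cone or fixed-order semidefinite constraints. The worst-case answer is $\Theta(mN)$ with $N=1+\ln\rho/(2\operatorname{arsinh}\sqrt\epsilon)$, provided that $N$ is bounded by a fixed power of $m$. Under the same proviso, the lower bound extends to a single run of a branch-and-bound method that adapts its branching and its relaxations to the objective. The loss is polylogarithmic in the total size of all subproblems available to the method.

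## 1 Introduction

This paper determines how far one can compress the reduction to convex subproblems of the nonconvex problem

$$(1.1)\quad \left|\begin{array}{ll}\text{minimize}& c^\top x\\ \text{subject to}& x\in X,\\ & f_1(x)\cdot f_2(x)\le 1,\end{array}\right.$$

where $X$ is a polytope given by at most $m$ inequalities and any number of equations, and $f_1,f_2$ are linear functions that are positive on $X$.

Kuno, Konno and Yamamoto [14] treated (1.1), and its version with convex data, by subdividing the interval $[\xi_{\min},\xi_{\max}]$ of one parameter. Let $\rho=\xi_{\max}/\xi_{\min}$, and allow the product to reach $1+\epsilon$. Their grid consists of about $\ln\rho/\ln(1+\epsilon)$ subproblems, each containing a copy of $X$. Secant relaxations, familiar from Vavasis [19], lower the dependence on $\epsilon$ to $\epsilon^{-1/2}$. One might hope for much more from additional variables, since Ben-Tal and Nemirovski [2] approximate a disk with $O(\log(1/\epsilon))$ inequalities. One might also hope that the subproblems could share their copies of $X$. Matsui [16] proved that minimizing a product of two positive linear functions is NP-hard, but this does not determine the necessary size.

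We show that neither saving is possible in general. Put $N=1+\ln\rho/(2\operatorname{arsinh}\sqrt\epsilon)$, which is of order $1+\epsilon^{-1/2}\ln\rho$ for $\epsilon\le1$. Subproblems may have semidefinite constraints of any fixed order, which covers linear and second-order cone programs. The following results use no complexity assumption.

1. If $N\le m^\alpha$ for a fixed $\alpha$, the smallest objective-independent reduction has total size $\Theta(mN)$ in the worst case. Thus $m$, $\ln\rho$ and $\epsilon^{-1/2}$ must be multiplied together.
2. For each fixed $\delta>0$, the lower bound $(mN)^{1-\delta}$ holds as soon as $m\ge C(1+\log N)^2$ for a suitable constant $C$.
3. If $N\le m^\alpha$, the bound $mN$ also applies to the terminal subproblems of one worst-case run of a branch-and-bound method, up to a constant times a power of $1+\ln D$. Here $D$ is the total size of all subproblems that the method can generate as the objective varies.

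The closest earlier lower bounds concern extended formulations. The factorization method is due to Yannakakis [20] and was extended to cones in [10]. Unique disjointness gives exponential bounds for exact linear formulations [9], approximate ones [3], and semidefinite ones of fixed order [8]. Recent work [7,13] treats semidefinite constraints of unrestricted order. Kwan, Sauermann and Zhao [15] constructed polytopes with $n$ vertices and dimension $n^{o(1)}$ whose exact linear formulations have size $n^{1-o(1)}$. Our first result needs a bound within a constant factor of the number of vertices that also survives approximation. For this we use a lopsided form of disjointness, an idea from communication complexity (see [17]). The entropy argument follows the approach of [4,5], with the conditioning of [1]. It is combined with a separating functional, as in [18].

Section 2 defines the reductions and gives the upper bound. Section 3 constructs the hard instances by folding the bisection tree of [14] into a small linear system. Section 4 proves the lower bound, and Section 5 derives the three statements above.

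## 2 Reductions to Convex Subproblems

Throughout, $\log$ denotes the binary logarithm. Following [14], let

$$Y(\epsilon)=\{x\mid f_1(x)f_2(x)\le1+\epsilon\},\quad Y=Y(0),\quad \xi_{\min}=\min_X f_2,\quad \xi_{\max}=1/\min_X f_1 .$$

Let $g_c(\epsilon)$ be the minimum of $c^\top x$ over $X\cap Y(\epsilon)$. For $m\ge1$ and $\rho\ge1$, let $\mathcal P(m,\rho)$ be the class of instances $(X,f_1,f_2)$ as in (1.1) with $X\cap Y\neq\emptyset$ and $\xi_{\max}/\xi_{\min}\le\rho$. Coefficients may be arbitrary real numbers. For $\epsilon>0$ define

$$(2.1)\quad \theta=2\operatorname{arsinh}\sqrt\epsilon,\qquad N=1+(\ln\rho)/\theta .$$

### 2.1 $\epsilon$-reduction

A *relaxation of order $d$ and size $s\ge1$* is a set described as

$$Q=\{x\mid \exists y:\ A_0(x,y)=0,\ \ A_t(x,y)\succeq0,\ t=1,\dots,s\}.$$

Here $A_0$ is an affine map, and $A_1,\dots,A_s$ are affine maps into symmetric matrices of order at most $d$. Order 1 gives linear programs. Order 2 gives second-order cone programs, where a cone of dimension $n+1\ge3$ counts as $n-1$ constraints (see [8]).

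An *$\epsilon$-reduction* of an instance is a finite family of relaxations $Q_j$ such that

$$(2.2)\quad X\cap Y\subset\bigcup_j Q_j\subset\operatorname{conv}(X\cap Y(\epsilon)).$$

Its size is the sum of their sizes. The second inclusion says exactly that, for every $c$, no subproblem has a value below $g_c(\epsilon)$. The grid in Section 3.1 of [14] is an $\epsilon$-reduction. So is a single extended formulation satisfying (2.2).

Let $\Phi_d(m,\rho,\epsilon)$ be the maximum, over $\mathcal P(m,\rho)$, of the least size of an $\epsilon$-reduction of order $d$. The upper bound is the usual secant argument (compare [6,19]).

**Proposition 2.1** $\Phi_d(m,\rho,\epsilon)\le(m+1)N$.

*Proof:* Let $\xi_j=\xi_{\min}e^{j\theta}$ and

$$Q_j=\{x\in X\mid \xi_{j-1}\xi_jf_1(x)+f_2(x)\le\xi_{j-1}+\xi_j\},\qquad j=1,\dots,\lfloor N\rfloor .$$

If $x\in X\cap Y$, then $\xi=f_2(x)$ lies in $[\xi_{\min},\xi_{\max}]$, hence in some $[\xi_{j-1},\xi_j]$. Since $f_1(x)\le1/\xi$ and $(\xi-\xi_{j-1})(\xi-\xi_j)\le0$, we have $x\in Q_j$. Conversely, every $x\in Q_j$ satisfies

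$$f_1(x)f_2(x)\le\frac{(\xi_{j-1}+\xi_j)^2}{4\xi_{j-1}\xi_j}=\cosh^2(\theta/2)=1+\epsilon .\qquad\square$$

### 2.2 Branch-and-bound scheme

A branch-and-bound method solves only some of its possible subproblems, and its choice depends on $c$. We model this as follows.

A *node* is a pair $(R,Q)$ consisting of a relaxation $Q$ and an arbitrary set $R\subset X\cap Y\cap Q$. Its size is that of $Q$. A family of nodes is a *certificate for $c$* if their sets $R$ partition $X\cap Y$ (empty parts are allowed) and $c^\top x\ge g_c(\epsilon)$ holds on each of their sets $Q$. An *$\epsilon$-scheme* is a finite family of nodes that contains a certificate for every $c$. The size of a family is again the sum of the sizes of its members.

Consider a method that recursively partitions the feasible region and accepts only incumbents from $X\cap Y(\epsilon)$. Every incumbent has value at least $g_c(\epsilon)$, so the terminal nodes of a run form a certificate. If finitely many nodes occur as $c$ varies, they form an $\epsilon$-scheme. For Algorithm B of [14], the node of an interval $[\xi_s,\xi_t]$ is

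$$R=\{x\in X\cap Y\mid \xi_s<f_2(x)\le\xi_t\},\qquad Q=\{x\in X\mid f_1(x)\le1/\xi_s,\ f_2(x)\le\xi_t\},$$

with the left endpoint included when $\xi_s=\xi_{\min}$.

An $\epsilon$-reduction also gives an $\epsilon$-scheme of the same size. Assign each feasible point to the first $Q_j$ containing it. The whole family is then a certificate for every $c$.

We use one standard property of relaxations [10,20].

**Lemma 2.2** *Let $Q$ be a relaxation of order $d$ and size $s$. There are positive semidefinite $d\times d$ matrices $U_t(x)$ and $V_t(f)$ such that*

$$f(x)=\sum_{t=0}^s\langle U_t(x),V_t(f)\rangle$$

*for every $x\in Q$ and every affine function $f$ that is nonnegative on $Q$.*

*Proof:* Suppose $Q\ne\emptyset$, and take a relative interior point $(x^0,y^0)$ of the set of feasible pairs $(x,y)$. The kernel of $A_t(x^0,y^0)$ lies in that of $A_t(x,y)$ for every feasible pair, and hence throughout their affine hull. On this hull we may therefore restrict $A_t$ to the range of $A_t(x^0,y^0)$, after which $(x^0,y^0)$ is strictly feasible. Conic duality gives matrices $V_t\succeq0$ such that

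$$f(x)=\inf_Qf+\sum_{t=1}^s\langle A_t(x,y),V_t\rangle$$

on the affine hull. Choose one feasible $y$ for each $x\in Q$, use the term $t=0$ for the constant, and pad the matrices with zeros. □

## 3 Construction of Hard Instances

### 3.1 Folded bisection tree

Algorithm B divides $[\xi_s,\xi_t]$ at $\xi=\sqrt{\xi_s\xi_t}$. The linear map $(u,v)\mapsto(v/\xi^2,\xi^2u)$ preserves the product $uv$ and exchanges the two corresponding arcs of the hyperbola $uv=1$. A tree of depth $r$ can thus be described by $r$ reflections. The following system is a hyperbolic version of the constructions in [2,12], with a variable $z_j$ recording each reflection.

For $h>0$ put $\sigma=\sinh(h/2)$ and $\kappa_j=\exp(2^{j-2}h)$. Let $u_0=v_0=1$ and, for $j=1,\dots,r$,

$$(3.1)\quad \left|\begin{array}{l}u_j+v_j=u_{j-1}/\kappa_j+\kappa_jv_{j-1},\\ u_j-u_{j-1}/\kappa_j\ge2\sigma(1-z_j),\\ v_j-u_{j-1}/\kappa_j\ge2\sigma z_j .\end{array}\right.$$

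**Lemma 3.1**

(i) *The solutions of (3.1) with $z\in[0,1]^r$ form a bounded set, on which $u_r,v_r\ge e^{-(2^r-1)h/2}$ and*

$$(3.2)\quad u_rv_r\ge1+4\sigma^2\sum_{j=1}^rz_j(1-z_j).$$

(ii) *For every $z\in\{0,1\}^r$ there is a solution with $u_rv_r=1$.*

*Proof:* (i) Both $u_j$ and $v_j$ are at least $u_{j-1}/\kappa_j$, and $\kappa_1\cdots\kappa_r=e^{(2^r-1)h/2}$. This gives positivity and the lower bounds. The equations then give boundedness. They also imply

$$u_jv_j-u_{j-1}v_{j-1}=(u_j-u_{j-1}/\kappa_j)(v_j-u_{j-1}/\kappa_j)\ge4\sigma^2z_j(1-z_j).$$

Summing over $j$ proves (3.2).

(ii) Let $t_0=0$, $t_j'=t_{j-1}+2^{j-2}h$ and $t_j=(2z_j-1)t'_j$. By induction, $|t_j|\le(2^j-1)h/2$ and $t'_j\ge h/2$. Put $(u_j,v_j)=(e^{-t_j},e^{t_j})$. Both sides of the equation in (3.1) equal $2\cosh t'_j$. One inequality reads $0\ge0$, and the other reads $2\sinh t'_j\ge2\sigma$. □

### 3.2 Instance and objective functions

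Fix $m,\rho,\epsilon$ and integers $k\ge2$, $\ell\ge1$ such that

$$(3.3)\quad (k-1)\ell\ge\log(mN),\qquad m\ge2k^24^\ell .$$

Define

$$\sigma=6k\sqrt\epsilon,\quad h=2\operatorname{arsinh}\sigma,\quad r=\Big\lfloor\log\Big(1+\frac{N-1}{6k}\Big)\Big\rfloor,\quad r'=\lfloor\log m\rfloor-1 .$$

Then $N/(12k)\le2^r\le N$ and $m/4\le2^{r'}\le m/2$. Concavity of $\operatorname{arsinh}$ gives $h\le6k\theta$, whence

$$(3.4)\quad (2^r-1)h\le\ln\rho .$$

The instance encodes $r+r'$ bits. The multiplicative constraint makes $r$ of them nearly integral. The values of the other $r'$ are enumerated explicitly, which will account for the factor $m$.

By (3.3), $\lceil r/\ell\rceil+\lceil r'/\ell\rceil\le k$. Hence we can partition $\{1,\dots,k\}$ into $I$ and $J$ and choose integers $0\le\ell_i\le\ell$ with $\sum_I\ell_i=r$ and $\sum_J\ell_i=r'$. Let $B_i=\{0,1\}^{\ell_i}$, a singleton if $\ell_i=0$, and let $B=B_1\times\dots\times B_k$. Then

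$$(3.5)\quad |B|\ge mN/(48k).$$

The polytope $X$ has the following variables and constraints.

(a) For $i<j$, $w_{ij}$ is a probability vector on $B_i\times B_j$ with marginals $w_i$ and $w_j$.

(b) $\lambda$ is a probability vector on $\prod_{i\in J}B_i$. For $i,j\in J$, the vectors $w_i$ and $w_{ij}$ are its marginals.

(c) $z\in R^r$ is the concatenation of the means $\sum_{b\in B_i}w_i(b)\,b$, $i\in I$.

(d) $(u,v,z)$ satisfies (3.1).

Let $f_1=u_r$ and $f_2=v_r$. The conditions $w_i\ge0$ and $z\in[0,1]^r$ are implied by the others. Thus the number of inequalities is at most

$$2^{r'}+\tbinom k24^\ell+2r\le m/2+m/4+m/4=m .$$

Each $a\in B$ gives a point $x^a\in X\cap Y$: take the point masses determined by $a$ and apply Lemma 3.1(ii). By Lemma 3.1(i) and (3.4), the instance belongs to $\mathcal P(m,\rho)$.

For $T=(T_1,\dots,T_k)$ with $T_i\subset B_i$, let $\overline T_i=B_i\setminus T_i$ and define

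$$c_T^\top x=-\sum_iw_i(\overline T_i)+2\sum_{i<j}w_{ij}(\overline T_i\times\overline T_j).$$

Let $\nu(a,T)$ be the number of indices $i$ with $a_i\notin T_i$. Then

$$(3.6)\quad 1+c_T^\top x^a=(\nu(a,T)-1)^2 .$$

**Lemma 3.2** *Let $\eta=1/(32k)$. Then $g_{c_T}(\epsilon)\ge-1-\eta$ for every $T$.*

*Proof:* Let $x\in X\cap Y(\epsilon)$. Rounding $z$ to a nearest binary vector gives labels $\hat a_i\in B_i$ for $i\in I$. Put $\delta_i=1-w_i(\hat a_i)$ for $i\in I$, and $\delta_i=0$ for $i\in J$. The union bound and (3.2) give

$$\sum_i\delta_i\le\sum_j\min\{z_j,1-z_j\}\le2\sum_jz_j(1-z_j)\le\frac{\epsilon}{2\sigma^2}.$$

Let $\hat x$ be the mean of $x^a$ when $a_i=\hat a_i$ for $i\in I$ and $(a_i)_{i\in J}$ has distribution $\lambda$. By (3.6), $c_T^\top\hat x\ge-1$.

Draw a pair from $w_{ij}$ and replace each component whose index is in $I$ by its rounded label. By (b), the result has distribution $\hat w_{ij}$. The pair changes with probability at most $\delta_i+\delta_j$, so $w_{ij}$ and $\hat w_{ij}$ differ by at most this amount on any set. Likewise, $w_i$ and $\hat w_i$ differ by at most $\delta_i$. Therefore

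$$|c_T^\top x-c_T^\top\hat x|\le(2k-1)\sum_i\delta_i\le\frac{k\epsilon}{\sigma^2}=\frac1{36k}\le\eta .\qquad\square$$

## 4 Lower Bound

By (3.6) and Lemma 3.2, every scheme will yield a factorization of the matrix

$$(4.1)\quad M(a,T)=(\nu(a,T)-1)^2+\eta ,$$

whose entries lie in $(0,k^2]$. We show that each term of a factorization can account for only a few rows.

Let $\mathbf E$ denote the mean over uniformly distributed $T$. For $a\in B$, let $\Omega_0(a)$ be the event $\nu(a,T)=0$. Let $\Omega_i(a)$ be the event that $i$ is the only index with $a_i\notin T_i$. These $k+1$ events are disjoint, and each has probability $2^{-k}$. For a function $F$ of $T$ define

$$\Lambda_a(F)=\mathbf E[F\mid\Omega_0(a)]-8\sum_{i=1}^k\mathbf E[F\mid\Omega_i(a)].$$

Also let

$$(4.2)\quad \gamma=\frac1{8k^2},\qquad \Psi(K)=\Big(1+\frac{\ln K}{2k}\Big)^{2k}\quad(K\ge1).$$

The function $\Psi$ is increasing, while $\Psi(K)/K$ is nonincreasing and at most 1.

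### 4.1 Scalar terms

The point of the next lemma is that its bound does not depend on the sizes of the sets $B_i$.

**Lemma 4.1** *If $0\le F\le K$ and $\mathbf EF=1$, then $A=\{a\in B\mid\Lambda_a(F)\ge\gamma\}$ has at most $2^{18k}\Psi(K)$ elements.*

*Proof:* Suppose $A\neq\emptyset$. Write $\phi_i(a)=\mathbf E[F\mid\Omega_i(a)]$ and $L=\sum_i|B_i|$. For $a\in A$ we have $\phi_0(a)\ge\gamma$ and $\sum_{i\ge1}\phi_i(a)\le\phi_0(a)/8$. Consider the random pair $(a,T)$ with distribution

$$(4.3)\quad \Pr(a,T)=\frac{2^{k-L}F(T)}{|A|\,\phi_0(a)}\prod_{j=1}^k\mathbf 1[a_j\in T_j],\qquad a\in A .$$

All entropies below refer to (4.3), under which $a$ is uniform on $A$. Put

$$Z_i=(a_1,\dots,a_{i-1},T_{i+1},\dots,T_k),\qquad \Delta_i=|B_i|-1-H(T_i\mid a_i,Z_i).$$

*Step 1: two chain rules.* The mutual information between $a$ and $T$ is at most the mean relative entropy of $\Pr(T\mid a)$ with respect to any fixed distribution. Choosing the distribution $2^{-L}F(T)$ bounds it by $k+\log(1/\gamma)$. The chain rule gives $H(a\mid T)\le\sum_iH(a_i\mid Z_i)$. Thus

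$$(4.4)\quad \log|A|\le k+\log(1/\gamma)+\sum_iH(a_i\mid Z_i).$$

Since $\Pr(T\mid a)\le2^{k-L}K/\gamma$, we have $H(T\mid a)\ge L-k-\log(K/\gamma)$. The chain rule in the reverse order gives $H(T\mid a)\le\sum_iH(T_i\mid a_i,Z_i)$. Thus

$$(4.5)\quad \sum_i\Delta_i\le\log(K/\gamma).$$

*Step 2: one coordinate.* Fix $i$, and let $\omega_i$ be the measure obtained by deleting the factor $\mathbf 1[a_i\in T_i]$ from (4.3). Its mass on $\{a_i\notin T_i\}$ is

$$e_i=\frac1{|A|}\sum_{a\in A}\frac{\phi_i(a)}{\phi_0(a)},\qquad\text{and}\qquad\sum_ie_i\le\frac18 .$$

Fix a value $\zeta$ of $Z_i$. The remaining indicators with $j<i$ then depend only on $T$, and those with $j>i$ only on $a$. Summing over the other coordinates therefore gives a product

$$\omega_i(Z_i=\zeta,\ a_i=b,\ T_i=S)=q_\zeta(b)P_\zeta(S)$$

with nonnegative factors. Discard the values $\zeta$ of zero mass, and normalize $P_\zeta$ to be a probability distribution on the subsets of $B_i$. Let

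$$p_\zeta(b)=P_\zeta\{S\mid b\in S\},\qquad G_\zeta=\{b\mid p_\zeta(b)\ge4/5\}.$$

Outside $G_\zeta$ we have $p_\zeta\le4(1-p_\zeta)$. Hence

$$(4.6)\quad \Pr(a_i\notin G_{Z_i})\le4\sum_{\zeta,b}q_\zeta(b)(1-p_\zeta(b))=4e_i .$$

Given $Z_i=\zeta$ and $a_i=b$, the set $T_i$ has distribution $P_\zeta$ conditioned on $b\in S$. Its entropy is at most $|B_i|-1$. If $b\in G_\zeta$, each other element of $G_\zeta$ is absent from $T_i$ with probability at most $(1/5)/(4/5)=1/4$. The binary entropy of $1/4$ is less than $5/6$, so subadditivity improves the bound by $(|G_\zeta|-1)/6$.

Let $\Gamma=|G_{Z_i}|$ if $a_i\in G_{Z_i}$, and $\Gamma=1$ otherwise. We have just shown that the mean of $\Gamma$ is at most $1+6\Delta_i$. In particular $\Delta_i\ge0$.

Now reveal whether $a_i\in G_{Z_i}$, at a cost of one bit. If so, at most $\Gamma$ values of $a_i$ remain possible. If not, at most $|A|$ do. Jensen's inequality and (4.6) give

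$$(4.7)\quad H(a_i\mid Z_i)\le1+\log(1+6\Delta_i)+4e_i\log|A| .$$

*Step 3: summation.* Insert (4.7) into (4.4). Using $4\sum_ie_i\le1/2$, concavity of the logarithm and (4.5), we obtain

$$|A|\le16^k\gamma^{-2}\Big(1+\frac{6\log(K/\gamma)}k\Big)^{2k}.$$

For $k\ge2$ we have $\log(1/\gamma)\le5k/2$. Thus $\gamma^{-2}\le32^k$, and the expression in parentheses is at most $18(1+\ln K/(2k))$. The lemma follows because $16\cdot32\cdot18^2<2^{18}$. □

### 4.2 Semidefinite terms

**Lemma 4.2** *Suppose that $M(a,T)=\sum_t\langle U_t(a),V_t(T)\rangle$ is a finite sum with positive semidefinite $d\times d$ matrices. Let $\pi_t>0$ be the probability that $V_t(T)\ne0$ for uniformly distributed $T$. Then*

$$\sum_t\pi_t\Psi(1/\pi_t)\ge2^{-28dk}|B| .$$

*Proof:* For a matrix $M'$ indexed like $M$, define the linear functional

$$\Lambda(M')=\sum_{a\in B}\big[\Lambda_a(M'(a,\cdot))-2\gamma\,\mathbf EM'(a,\cdot)\big].$$

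From (4.1),

$$(4.8)\quad \Lambda(M)\ge|B|\,(1+\eta-8k\eta-2\gamma k^2)\ge|B|/2 .$$

Consider one term $M'(a,T)=\langle U(a),V(T)\rangle$, with probability $\pi$. The range of every $V(T)$ lies in that of $\mathbf EV$. After restricting to this range and applying a congruence, we may assume that $\mathbf EV$ is the identity matrix, of order at most $d$.

For a unit vector $\psi$ let $F_\psi(T)=\psi^\top V(T)\psi$ and $K_\psi=\max_TF_\psi(T)$. Then $\mathbf EF_\psi=1$, and so $K_\psi\ge1/\pi$. Moreover $\Lambda_a(F_\psi)=\psi^\top W_a\psi$, where

$$W_a=\mathbf E[V\mid\Omega_0(a)]-8\sum_{i=1}^k\mathbf E[V\mid\Omega_i(a)].$$

Since the events are disjoint and have probability $2^{-k}$, the eigenvalues of $W_a$ lie in $[-2^{k+3},2^k]$. Consequently

$$(4.9)\quad \Lambda_a(F_\psi)\le2^k,\qquad|\Lambda_a(F_\psi)-\Lambda_a(F_{\psi'})|\le2^{k+4}\|\psi-\psi'\| .$$

Write each $U(a)$ as a sum of matrices $\mu\psi\psi^\top$ with $\mu>0$ and orthonormal vectors $\psi$. Then

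$$\Lambda(M')=\sum_{(a,\mu,\psi)}\mu\,[\Lambda_a(F_\psi)-2\gamma].$$

Each triple satisfies $\mu K_\psi\le k^2$, because $\mu F_\psi(T)\le M(a,T)$. Call a triple *positive* if its summand is positive.

Partition the unit sphere into cells of diameter at most $\gamma2^{-k-4}$. Taking the nearest-point cells of a maximal $\gamma2^{-k-5}$-separated set and comparing volumes, we need at most

$$(1+2^{k+6}/\gamma)^d\le(640k^22^k)^d\le2^{7dk}$$

cells. Among the positive triples whose vectors lie in a given cell, choose one whose vector $\psi^*$ has the least value $K=K_{\psi^*}$. By (4.9), each of these triples satisfies $\Lambda_a(F_{\psi^*})\ge\gamma$. Their rows $a$ are distinct, since a cell contains no two orthogonal unit vectors. By Lemma 4.1 there are at most $2^{18k}\Psi(K)$ of them, and each contributes at most $2^kk^2/K$.

Since $K\ge1/\pi$, we have $\Psi(K)/K\le\pi\Psi(1/\pi)$. Summing over the cells and using $k^2\le2^{2k-2}$, we get

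$$\Lambda(M')\le2^{28dk-2}\,\pi\Psi(1/\pi).$$

Add these inequalities over all terms and compare with (4.8). □

### 4.3 Reductions and certificates

**Theorem 4.3** *Suppose that $k\ge2$ and $\ell\ge1$ satisfy (3.3). For every $d\ge1$, the instance in $\mathcal P(m,\rho)$ constructed in Section 3.2 has the following properties.*

(i) *Every $\epsilon$-reduction of order $d$ has size at least $2^{-33dk}mN$.*

(ii) *For every $\epsilon$-scheme of order $d$ and size $D$, there is an objective $c_T$ all of whose certificates in the scheme have size at least*

$$2^{-33dk}\,mN\Big(1+\frac{\ln D}{2k}\Big)^{-2k}.$$

*Proof:* Take an $\epsilon$-scheme of size $D$. For each $T$ choose a smallest certificate $\mathcal C_T$ for $c_T$, and let $\bar s\ge1$ be the mean size of $\mathcal C_T$.

By Lemma 3.2, the function $1+\eta+c_T^\top x$ is nonnegative on $Q$ whenever $(R,Q)\in\mathcal C_T$. Apply Lemma 2.2 to each node $(R,Q)$, using these functions and the points $x^a\in R$. Set $U_t(a)=0$ if $x^a\notin R$, and $V_t(T)=0$ if $(R,Q)\notin\mathcal C_T$.

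For each pair $(a,T)$, exactly one node of $\mathcal C_T$ has $x^a\in R$. By (3.6), the terms of all nodes therefore add up to $M(a,T)$. Discard those with $\pi_t=0$. A node of size $s$ supplies at most $s+1\le2s$ terms, so there are at most $2D$ terms and $\sum_t\pi_t\le2\bar s$. Lemma 4.2 and (3.5) give

$$(4.10)\quad \sum_t\pi_t\Psi(1/\pi_t)\ge2^{-28dk}\frac{mN}{48k}.$$

(i) Each summand is at most 1, so the left side is at most $2D$. Since $96k\le2^{5k}$, we get $D\ge2^{-33dk}mN$. This applies to the scheme of any $\epsilon$-reduction.

(ii) A summand with $\pi_t\ge1/(2D)$ is at most $\pi_t\Psi(2D)$. Any other summand is at most $\Psi(2D)/(2D)$. The left side of (4.10) is thus at most

$$(2\bar s+1)\Psi(2D)\le6\bar s\,\Psi(D).$$

Since $288k\le2^{5k}$, we obtain $\bar s\ge2^{-33dk}mN/\Psi(D)$. Some $\mathcal C_T$ has size at least $\bar s$. □

## 5 Consequences

It remains to choose $k$ and $\ell$.

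**Theorem 5.1** *Fix $d\ge1$ and $\alpha>0$, and let $k=\lceil4\alpha\rceil+5$. There is a constant $c_0=c_0(d,\alpha)>0$ such that, whenever $N\le m^\alpha$,*

$$c_0\,mN\le\Phi_d(m,\rho,\epsilon)\le(m+1)N .$$

*Moreover, some instance in $\mathcal P(m,\rho)$ has the following property. In every $\epsilon$-scheme of order $d$ and size $D$, some objective requires a certificate of size at least $c_0\,mN/(1+\ln D)^{2k}$.*

*Proof:* The upper bound is Proposition 2.1. If $m\ge64k^4$, take $\ell=\lceil(\log m)/4\rceil$. Then $(k-1)\ell\ge(\alpha+1)\log m\ge\log(mN)$ and $2k^24^\ell\le8k^2\sqrt m\le m$, so Theorem 4.3 applies. If $m<64k^4$, then $mN$ is bounded in terms of $\alpha$. In this case take for $X$ a single point with $f_1=f_2=1$, and note that every reduction and every certificate has size at least 1. □

In particular, if $N\le m^\alpha$ and each subproblem has $O(m)$ constraints, a reduction needs $\Omega(N)$ subproblems in the worst case.

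The second assertion allows considerable dependence on the objective. Suppose that, given $(X,f_1,f_2)$ and $\epsilon$, each node is identified by $\beta$ bits and has size at most $2^\beta$. These bits may specify branching hyperplanes, cutting planes or a choice of relaxation. Then $D\le4^\beta$. If $\beta=m^{o(1)}$ and $N\le m^\alpha$, some run ends with subproblems of total size at least $(mN)^{1-o(1)}$. Some limit on the nodes is needed, because the single half-space $c^\top x\ge g_c(0)$ is a certificate for $c$.

**Theorem 5.2** *Fix $d\ge1$ and $0<\delta<1$. There is a constant $C=C(d,\delta)\ge2$ such that*

$$\Phi_d(m,\rho,\epsilon)\ge(mN)^{1-\delta}\qquad\text{whenever}\qquad m\ge C(1+\log N)^2 .$$

*Proof:* Take $\ell=\lceil66d/\delta\rceil$ and $k=\lceil\log(mN)/\ell\rceil+1$. The first condition of (3.3) holds. The second holds for sufficiently large $C$, since $\ell$ is constant and $k\le\log m+\log N+2$. For sufficiently large $C$ we also have

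$$33dk\le(\delta/2)\log(mN)+66d\le\delta\log(mN).$$

Apply Theorem 4.3(i). □

**Corollary 5.3** *Fix $d\ge1$.*

(i) *For fixed $\rho>1$ and $0<\delta<1$, as $\epsilon\to0$ there are instances with $\xi_{\max}/\xi_{\min}\le\rho$ and $O(\log^2(1/\epsilon))$ inequalities whose $\epsilon$-reductions of order $d$ all have size $\Omega(\epsilon^{-(1-\delta)/2})$.*

(ii) *For every $\epsilon>0$, however large, $\sup_\rho\Phi_d(m,\rho,\epsilon)\ge2^{\Omega(\sqrt m)}$. The implied constant depends only on $d$.*

*Proof:* (i) Here $N=\Theta(\epsilon^{-1/2})$. Take $m=\lceil C(1+\log N)^2\rceil$ in Theorem 5.2.

(ii) Take $\delta=1/2$ and $m\ge C$, and choose $\rho$ so that $1+\log N=\sqrt{m/C}$. □

Some relation between $m$ and $N$ is necessary in both theorems. The extreme points of $\operatorname{conv}(X\cap Y)$ lie on faces of $X$ of dimension at most one [11], and each such face contains at most two of them. Writing the hull as the set of convex combinations of these points gives $\Phi_d\le2^{m+1}$. We have not determined the order of $\Phi_d$ when $m$ lies between $\log N$ and $\log^2N$, nor have we treated semidefinite constraints of unrestricted order.

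The lower bounds concern the sizes of subproblems in the worst case, and not running times. They are therefore consistent with the small trees and short computing times reported in [14] for random data.
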